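# HOW LATE CAN LENGTH GENERALIZATION FAIL FOR FINITE AUTOMATA?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two deterministic $n$-state machines may agree on most inputs of every tested length and disagree on half the inputs of a later length. We determine the exponential order of this delay. Their joint execution has $n^2$ states, which suggests a delay exponential in $n^2$. For i.i.d. letters of probability at least $p$, we prove that the disagreement probability instead settles to a periodic pattern on the scale $p^{-n}n^{O(\log n)}$. On uniform bits, the exponent is attained by machines that each mix in constant time. The proof also shows that the worst-case expected synchronization time of a synchronizing automaton under $k$ uniform letters is $k^{n+o(n)}$. A small bias changes the answer. If a time-independent rule lets each bit depend on the current states, with probabilities within a factor $e^{\pm\beta}$ of $1/2$, the worst-case delay is $\exp\Theta(n+\beta n^2)$, uniformly for $0\le\beta\le1$.

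## 1 INTRODUCTION

A learned machine and its target read the same random stream. Their outputs match with high probability after ten letters, after a thousand, and after a million. At what length may an evaluator stop watching?

Anonymous (2027) makes this question precise. That paper measures error by the largest endpoint disagreement over a declared set of horizons and evaluates it with a Markov chain on pairs of states. It shows that disagreement can appear late and then fade. Its trigger examples delay disagreement for a time exponential in the number of states. It gives no upper bound on the delay.

A direct analysis of the pair chain gives a bound exponential in $n^2$. Short distinguishing words do not obviously improve this, because an early discrepancy can heal while a lasting one requires a much rarer event. Indeed, merging two prescribed states of one automaton can require $\binom n2$ letters.

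We show that the input law decides whether the quadratic exponent occurs. On binary inputs, the worst-case delays are

$$\boxed{\text{uniform bits: }2^{\,n+o(n)}\qquad\qquad\text{state-dependent bias }\beta\le1:\ \exp\Theta(n+\beta n^2).}$$

Our contributions are:

- **Optimal synchronization exponent.** With i.i.d. letters of probability at least $p$, a random word reaches the minimum rank of any $n$-state machine in expected time at most $p^{-n}n^{O(\log n)}$.
- **A universal deployment horizon.** Under the same inputs, the same scale controls the joint execution of any two such machines. An unbounded protocol can therefore be replaced by an explicit finite one, at any positive tolerance.
- **Matching constructions.** One example attains order $2^n$ although both machines mix in constant time. Another attains $\exp\Omega(\beta n^2)$ with a bias that depends only on the target's state.

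## 2 RELATED WORK

Inequivalent $n$-state machines differ on a word of length at most $2n-2$ (Moore, 1956), which yields an exact length-generalization bound (Chen et al., 2025). Henry et al. (2026) transfer approximate agreement to longer inputs for fixed-precision Transformers, using partially ordered automata in which disagreement is absorbing. We allow arbitrary transition graphs and errors that heal.

Gusev (2014) constructed automata whose expected synchronization time on uniform bits has order $2^n$. Černý's automata contain pairs that need $\binom n2$ letters to merge (see Lipin & Volkov, 2026), so waiting for one merging word gives a quadratic exponent. Linear algebra supplies short words that change the stationary weight of a set (Friedman, 1990; Kari, 2003; Berlinkov & Szykuła, 2016), but the changes can be exponentially small. We know of no earlier upper bound with the optimal exponent, for either synchronization or joint execution.

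Our proofs use the ascending-subspace argument of that literature, standard facts about minimum-rank words (Steinberg, 2010), and the uniqueness argument for partial realizations (Tether, 1970). Two spectral steps are also classical in kind: slow eigenvalues lie near roots of unity (Dmitriev & Dynkin, 1946), and a spectral gap bounds nonreversible mixing (Jerison, 2013). We prove the versions we need. The constructions borrow extremal periodic sequences from Fine & Wilf (1965) and amplification by rare observations from Hellman & Cover (1970).

## 3 THEORY: THE HORIZON OF JOINT EXECUTION

Let $A$ and $B$ be complete deterministic Moore machines with at most $n\ge2$ states each, over a finite alphabet with at least two letters. Fix letter probabilities $(p_a)$ with $p=\min_a p_a>0$.

An input law is **$\beta$-biased** if, given the past, the next letter has a law $\nu(\cdot\mid z)$ that depends only on the current pair of states $z$, and

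$$e^{-\beta}p_a\le\nu(a\mid z)\le e^{\beta}p_a .$$

The case $\beta=0$ is i.i.d. input. Let $d_\ell$ be the probability that the outputs differ after $\ell$ letters, and put

$$d_{\le K}=\max_{\ell\le K}d_\ell,\qquad d_{\rm all}=\sup_{\ell}d_\ell .$$

We write $\log$ for the base-two logarithm. The letter $C$ denotes an absolute constant, which may differ between statements.

### 3.1 SYNCHRONIZATION

**How long does one machine remember its initial state?** Write $qw$ for the state reached from $q$ on the word $w$. The *rank* of $w$ is $|Qw|$, where $Q$ is the state set. A machine is *synchronizing* if some word has rank one.

**Theorem 3.1 (Rank collapse).** *Let $T_0=n^{C\log n}p^{-n}$. For every machine with at most $n$ states, an i.i.d. word of length $t$ has the minimum possible rank with probability at least $1-2^{-\lfloor t/T_0\rfloor}$. In particular, a synchronizing machine is synchronized in expected time $O(T_0)$.*

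The machine that waits for $n-1$ consecutive copies of a least likely letter needs expected time at least $p^{-(n-1)}$. The worst case for $k$ uniform letters is therefore $k^{n+o(n)}$, and Gusev's exponent is optimal.

The proof, in Appendix A, follows the expected rank. Suppose it falls by only a small constant fraction while time grows by a polynomial factor. A self-improving inequality then produces an interval on which it barely falls at all. Linear algebra rules out such an interval unless the rank is already minimal. Only $O(\log n)$ constant-fraction drops are possible.

### 3.2 JOINT EXECUTION

**Can two machines hide a slower process between them?** After rank collapse, the input still permutes the surviving states of each machine. The two permutations might stay correlated for much longer than either machine takes to mix. The next theorem bounds this time.

**Theorem 3.2 (Settling horizon).** *For a $\beta$-biased input law, let*

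$$H=n^{C\log n}\,p^{-n}\,e^{4\beta n^2}.$$

*There is a periodic sequence $(\bar d_\ell)$, of period at most $H$, such that*

$$|d_\ell-\bar d_\ell|\le4\cdot2^{-\ell/H}\qquad\text{for all }\ell\ge0 .$$

*Consequently, for $0<\gamma<1$ and $K\ge H\log(16/\gamma)$,*

$$d_{\rm all}\le d_{\le K}+\gamma .$$

The main algebraic fact is that a relation between the two permutations holds for all words once it holds through length $n$. Counting the states of both machines would give length $2n$ and hence the wrong exponent. Appendix B proves this fact and converts it into a spectral gap.

The theorem applies to the three evidence costs of Anonymous (2027): teaching size LGID, adaptive query count AQ, and passive sample size EAC. Each is the cost of reducing the radius or diameter of the version space to a given tolerance.

**Corollary 3.3 (Finite protocols suffice).** *Fix i.i.d. deployment inputs, a class of machines with at most $n$ states that contains the target, and an observation channel. For $K$ as in Theorem 3.2, each of these costs satisfies*

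$$\mathrm{Cost}^{\rm all}_{\epsilon+\gamma}\le\mathrm{Cost}^{\le K}_{\epsilon}\le\mathrm{Cost}^{\rm all}_{\epsilon}.$$

This follows because $d_{\le K}\le d_{\rm all}\le d_{\le K}+\gamma$ holds for every pair in the class, and hence for every radius and diameter.

## 4 CONSTRUCTIONS: ATTAINING THE HORIZON

In this section the alphabet and outputs are binary, and $p_0=p_1=1/2$. Proofs are in Appendix C.

### 4.1 UNIFORM INPUTS

**Does rapid mixing of both machines give an earlier guarantee?** A machine that waits for a long pattern already delays disagreement for order $2^n$ steps, but its own slow mixing reveals the danger. The same delay is possible without that warning.

**Theorem 4.1 (Late disagreement of rapidly mixing machines).** *For every $n\ge8$, there are two strongly connected machines with at most $n$ states such that, on uniform bits:*

1. *from any initial state, each machine is within total variation distance $(3/4)^{\lfloor\ell/3\rfloor}$ of its stationary law after $\ell$ letters;*
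2. *$d_\ell\le\ell\,2^{-(n-4)}$ for every $\ell$, and $d_\ell\to1/2$.*

### 4.2 STATE-CONDITIONED INPUTS

**Is the factor $e^{O(\beta n^2)}$ necessary?** The composition theory of Anonymous (2027) allows the next letter to depend on the target's state. That freedom is enough to produce the quadratic exponent.

**Theorem 4.2 (Quadratic exponent under bias).** *For every $0<\epsilon<1/2$, there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $0<\beta\le1$, some pair of machines with at most $n$ states and some $\beta$-biased law depending only on the state of $A$ satisfy*

$$d_\ell\le\epsilon\quad\text{for all }\ell\le c\,e^{c\beta n^2},\qquad\qquad d_\ell\to1/2 .$$

Both machines are clocks, and one occasionally slips. The bias makes a correcting slip $\exp\Omega(\beta n)$ times as likely as a worsening slip. A visible discrepancy requires a net total of $\Omega(n)$ worsening slips.

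Let $H^\star(n,\beta)$ be the least $K$ for which $d_{\rm all}\le d_{\le K}+1/4$ holds for all pairs of binary machines with at most $n$ states and all $\beta$-biased laws.

**Corollary 4.3 (Horizon law).** *For all sufficiently large $n$,*

$$2^{n-7}\le H^\star(n,0)\le2^n\,n^{O(\log n)},$$

*and $\log H^\star(n,\beta)=\Theta(n+\beta n^2)$ uniformly for $0\le\beta\le1$.*

## 5 DISCUSSION

Table 1 separates the length at which a difference exists from the length at which it becomes likely.

| Question about two binary $n$-state machines | Worst-case length |
|---|---|
| Is there a word on which they differ? | at most $2n-2$ (Moore, 1956) |
| What is $d_{\rm all}$, within $1/4$, on uniform bits? | $2^{n+O(\log^2n)}$ |
| What is $d_{\rm all}$, within $1/4$, under bias $\beta\le1$? | $\exp\Theta(n+\beta n^2)$ |

Table 1: Horizons needed to answer three deployment questions.

The leading exponent for uniform bits survives bias $\beta=o(1/n)$. Any fixed positive bias changes its order, even though every letter keeps probability close to $1/2$.

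Two quantitative gaps remain. We do not know whether $n^{O(\log n)}$ can be replaced by a polynomial, and the constants multiplying $\beta n^2$ do not match. The results concern evaluation horizons under time-independent input rules. They do not bound training lengths, and they apply to a neural model only through a finite-state description.

## 6 CONCLUSION

Under i.i.d. inputs, two $n$-state machines can postpone disagreement no longer than a single rare trigger can, up to a quasi-polynomial factor. Under state-conditioned inputs, the delay can be exponential in the full size of the pair chain. The length of an adequate deployment protocol therefore depends on how its inputs are generated.

## REFERENCES

Anonymous. When does finite evidence support length generalization? Submission to ICLR, 2027.

M. Berlinkov and M. Szykuła. Algebraic synchronization criterion and computing reset words. *Information Sciences*, 2016. arXiv:1412.8363.

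T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025. arXiv:2506.03085.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 10, 1946.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16, 1965.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

J. Friedman. On the road coloring problem. *Proc. Amer. Math. Soc.*, 110, 1990.

V. V. Gusev. Synchronizing automata with random inputs. arXiv:1404.6731, 2014.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.

M. Henry, M. Rizvi-Martel, and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.

D. Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. Preprint, 2013.

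J. Kari. Synchronizing finite automata on Eulerian digraphs. *Theoretical Computer Science*, 295, 2003.

A. E. Lipin and M. V. Volkov. Adversarial synchronization. arXiv:2601.18362, 2026.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

B. Steinberg. A theory of transformation monoids: Combinatorics and representation theory. arXiv:1004.2982, 2010.

A. J. Tether. Construction of minimal linear state-variable models from finite input-output data. *IEEE Trans. Automatic Control*, 15, 1970.

## A RANK COLLAPSE

Letters are i.i.d. until Appendix B.4. Write $W_t$ for the first $t$ letters and $M_w$ for the matrix with entries $M_w(q,q')=\mathbf 1\{qw=q'\}$. Put

$$h=np^{-n}.$$

A set that is reachable from every state is reachable within $n$ letters. Its expected hitting time is therefore at most $h$.

### A.1 WAITING AND AVERAGING

**Lemma A.1 (Waiting).** *Suppose that at each time $0,n,2n,\dots$, the past prescribes a word of length at most $n$. If $t\ge2h$, then with probability at least $1/2$, some prescribed word is read immediately after its prescription and ends by time $t$. The letters following the first such word are i.i.d. and independent of the past.*

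*Proof.* There are $\lfloor t/n\rfloor\ge p^{-n}$ complete blocks. Each succeeds with conditional probability at least $p^n$, so all fail with probability at most $e^{-1}$. The end of the first successful word is a stopping time. □

**Lemma A.2 (Averaging).** *Let the machine be strongly connected, with stationary law $\pi$. Let $S$ be uniform on $\{0,\dots,t-1\}$ and independent of the letters. For all $q\in Q$ and $E\subseteq Q$,*

$$\big|\Pr[qW_S\in E]-\pi(E)\big|\le h/t .$$

*Proof.* Let $v(q)$ be the expected number of visits to $E$ at times $0,\dots,t-1$, starting from $q$. Waiting until the chain hits $q'$ gives $v(q)\le h+v(q')$. Hence $|v(q)-v(q')|\le h$. Average over $q'\sim\pi$ and divide by $t$. □

### A.2 PLATEAUS OF THE EXPECTED RANK

In this subsection the machine is strongly connected. The function $r(t)=\mathbb E|QW_t|$ is nonincreasing and takes values in $[1,n]$. Call an interval $[t,t']$ **$\delta$-flat** if $r(t)-r(t')\le\delta\,r(t')$.

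**Lemma A.3 (Plateaus flatten).** *Let $t,b,J$ be positive integers with $t\ge Jh$ and $b\ge3t$. If $[t,2Jb]$ is $(1/J)$-flat, then $[3t,b]$ is $(6/J^2)$-flat.*

*Proof.* Put $\Delta=r(t)-r(2Jb)$, and let $S$ be uniform on $\{0,\dots,t-1\}$. Fix $a\in\{0,b,\dots,(J-1)b\}$. Draw independent random words $v,x,w,y,z$ of respective lengths $a,t,S,t,b$. Every argument of $r$ below lies in $[t,2Jb]$.

For $D\subseteq Q$, let $\operatorname{loss}(D)=|Dy|-|Dyz|$. Define

$$c(a)=\mathbb E\operatorname{loss}(Qvxw)=\mathbb E\big[r(2t+S+a)-r(2t+S+a+b)\big].$$

We show that $c(a)$ cannot be much smaller than $c(0)=\mathbb E\operatorname{loss}(Qxw)$.

The states involved in a merger during $z$ form the set

$$E=\{q:\text{ some }q'\text{ satisfies }qy\ne q'y\text{ and }qyz=q'yz\}.$$

This set depends only on $(y,z)$. Adding a state to $D$ increases $\operatorname{loss}(D)$ by at most one, and does not change it if that state lies outside $E$. Therefore

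$$\operatorname{loss}(Qxw)-\operatorname{loss}(Qvxw)\le\big|\{q\in Qx\setminus Qvx:\ qw\in E\}\big|.$$

The set $Qx\setminus Qvx$ is independent of $(w,y,z)$ and has expected size $r(t)-r(t+a)\le\Delta$. Writing $\alpha=\mathbb E\,\pi(E)$, Lemma A.2 gives

$$c(0)-c(a)\le\Delta(\alpha+1/J).\tag{1}$$

Next we bound $\alpha$. The set $Ey$ is the union of the nonsingleton fibers of $z$ on $Qy$, so

$$|Ey|\le2(|Qy|-|Qyz|).$$

Let $F=\{q\in Qx:qw\in E\}$. Then $Fwy\subseteq Ey$. Since $F\subseteq Qx$, we also have $|F|-|Fwy|\le|Qx|-|Qxwy|$. Together these give $\mathbb E|F|\le3\Delta$.

On the other hand, Lemma A.2 gives $\mathbb E|F|\ge r(t)(\alpha-1/J)$. As $\Delta\le r(t)/J$, we obtain $\alpha\le4/J$. Thus (1) yields

$$c(0)\le c(a)+5\Delta/J .$$

The sum of $c(a)$ over the $J$ choices of $a$ telescopes and is at most $\Delta$. Averaging gives $c(0)\le6\Delta/J$. Finally,

$$r(3t)-r(b)\le c(0)\le\frac{6\Delta}{J}\le\frac{6\,r(b)}{J^2}.\qquad\square$$

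**Lemma A.4 (Very flat plateaus have minimum rank).** *If $t\ge2h$ and $r(t)-r(3t)<1/(8n)$, then $W_t$ has minimum rank with probability at least $1/2$.*

*Proof.* Let $x,y$ be independent random words of length $t$. The rank of $xy$ is at most the rank of either factor. Hence

$$\Pr[|Qx|\ne|Qy|]\le2\big(r(t)-r(2t)\big)<1/2 .$$

Some value $s$ therefore satisfies $\Pr[|Qy|=s]\ge1/2$. Suppose that $s$ exceeds the minimum rank.

We claim that every set $D$ with $|D|\le s$ admits a word $u(D)$ of length less than $n$ such that

$$\Pr_y\big[|D\,u(D)\,y|<s\big]\ge\frac1{2n}.\tag{2}$$

This is trivial if $|D|<s$, so assume $|D|=s$. The spans of the row vectors $\{\mathbf 1_DM_u:|u|\le j\}$ grow strictly with $j$ until they stabilize. Thus there are at most $n$ words $u_i$, each of length less than $n$, such that every word $u$ satisfies

$$\mathbf 1_DM_u=\sum_i c_i\,\mathbf 1_DM_{u_i}$$

for some real coefficients $c_i$. Comparing coordinate sums gives $\sum_ic_i=1$.

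Suppose $y$ has rank $s$ and $|Du_iy|=s$ for every $i$. Then $\mathbf 1_DM_{u_i}M_y=\mathbf 1_{Qy}$ for every $i$. It follows that $\mathbf 1_DM_uM_y=\mathbf 1_{Qy}$ for every $u$, which is false when $u$ has minimum rank. So each $y$ of rank $s$ has an index $i$ with $|Du_iy|<s$. One of the at most $n$ indices satisfies (2).

Now read $t$ letters. With probability at least $1/2$, the image of $Q$ has size $s$. During the next $t$ letters, apply Lemma A.1, prescribing $u(D)$ whenever the current image is $D$. Then apply (2) to the $t$ letters after the successful word. We obtain

$$r(t)-r(3t)\ge\Pr\big[|QW_{3t}|<|QW_t|\big]\ge\frac12\cdot\frac12\cdot\frac1{2n},$$

a contradiction. □

### A.3 PROOF OF THEOREM 3.1

First assume strong connectivity. Set $J_i=6\cdot2^{2^i}$, so that $J_0=12$ and $J_{i+1}=J_i^2/6$. Let $k$ be the least index with $J_k\ge9n^2$, and put

$$\Lambda=3^{k+1}\prod_{i<k}2J_i=n^{O(1)}.$$

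Suppose $t\ge\Lambda h$ and $[t,\Lambda t]$ is $(1/12)$-flat. Define

$$t_i=3^it,\qquad b_k=3t_k,\qquad b_i=2J_ib_{i+1}\quad(i<k).$$

Then $b_0=\Lambda t$. By induction, Lemma A.3 shows that $[t_i,b_i]$ is $(1/J_i)$-flat. In particular,

$$r(t_k)-r(3t_k)\le n/J_k\le1/(9n).$$

By Lemma A.4, $W_{t_k}$ has minimum rank with probability at least $1/2$.

Consider consecutive intervals with endpoint ratio $\Lambda$, starting at $\lceil\Lambda h\rceil$. Across any interval that is not $(1/12)$-flat, $r$ decreases by a factor of at least $13/12$. Since $1\le r\le n$, one of the first $O(\log n)$ intervals is flat. Thus some length $t'\le n^{O(\log n)}p^{-n}$ has success probability at least $1/2$. A word containing a minimum-rank factor has minimum rank, so length $jt'$ has failure probability at most $2^{-j}$.

For a general machine, Markov's inequality and a union bound show that $\lceil4nh\rceil$ letters send every state into a closed strongly connected component with probability at least $3/4$. A further $n^{O(\log n)}p^{-n}$ letters have minimum rank on every such component with probability at least $3/4$. When both events occur, the total rank is at most the sum of the components' minimum ranks. No word has smaller rank than that sum. Independent repetition proves the tail bound. □

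## B JOINT EXECUTION

Put $N=n^2$. Call a word **minimal** if it has minimum rank in both machines. By Theorem 3.1, we can fix an integer $T$ with

$$2h\le T\le n^{O(\log n)}p^{-n}$$

such that, for any two machines with at most $n$ states, $W_T$ is minimal with probability at least $3/4$.

### B.1 RECTANGLES

For a minimal word $x$, call $D_x=Q_Ax\times Q_Bx$ a **rectangle**. Since ranks cannot decrease further, every word $u$ maps $D_x$ bijectively onto $D_{xu}$. If $y$ is also minimal, then $uy$ maps $D_x$ bijectively onto $D_y$. The same statements hold in each coordinate.

In particular, $ux$ permutes $D_x$. For $z\in D_x$, some power of $ux$ fixes $z$, so $z$ is reachable from $zu$. Hence every pair in a rectangle is recurrent.

### B.2 RELATIONS ARE DECIDED BY LENGTH $n$

For each $0\le j\le n$, choose words of length $j$ whose matrix pairs $(M^A_u,M^B_u)$ form a basis for the span of all such pairs of that length. Let $\mathcal U$ be the union of these sets. It contains the empty word, and

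$$|\mathcal U|\le2n^2(n+1)\le3n^3 .$$

**Lemma B.1 (Rigidity).** *Let $A$ and $B$ be strongly connected, let $x,y$ be minimal, and let $|\zeta|=1$. Given $\chi:D_y\to\mathbb C$, define $\psi(z)=\chi(zy)$ on all pairs. If*

$$\psi(zu)=\zeta^{|u|}\psi(z)\qquad\text{for all }z\in D_x\tag{3}$$

*holds for every $u\in\mathcal U$, then it holds for every word $u$.*

*Proof.* **Linear form.** For either machine, define matrices

$$X(c,q)=\mathbf 1\{c=q\},\qquad Y(q,c)=\mathbf 1\{qy=cy\},\qquad c\in Qx,\ q\in Q .$$

Each $G(u)=XM_uY$ is a permutation matrix. Put $R(c,c')=\chi(cy,c'y)$. Equation (3) says $G_A(u)RG_B(u)^\top=\zeta^{|u|}R$, or equivalently

$$G_A(u)R=\zeta^{|u|}RG_B(u).\tag{4}$$

At each fixed length, (4) is linear in $(M_u^A,M_u^B)$. It therefore holds for all $|u|\le n$.

**Forward and backward depths.** For either machine, let $f$ be the largest distance from $Qx$ to a state. The rows of $XM_u$ with $|u|\le f$ span the whole row space.

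Let $V_j$ be the span of the columns of $M_vY$ with $|v|\le j$. These spaces grow strictly until they stabilize, say at $j=b$. Thus $\dim V_b\ge b+1$.

For $1\le j\le f$, choose a word $u_j$ of length $j$ that takes some state of $Qx$ to a state at distance exactly $j$. The vector

$$\mathbf 1_{Qx}M_{u_j}-\mathbf 1_{Qx}$$

is nonzero at that state and vanishes at all greater distances. These $f$ vectors are therefore independent. They all annihilate $V_b$, because $\mathbf 1_{Qx}M_wY$ is the all-ones row for every $w$. Hence

$$f+b\le n-1 .$$

Adding this inequality for the two machines shows that $f_A+b_B\le n-1$ or $f_B+b_A\le n-1$. Statement (3) is symmetric in the machines, so assume the former.

**Extension.** Denote the left and right sides of (4) by $F(u)$ and $F'(u)$. Suppose they differ, and take a shortest word on which they do. Its length exceeds $n$, so it can be written as $uwv$ with $|u|=f_A+1$ and $|v|=b_B+1$.

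The two spanning properties give matrices $S_{u'}$ and $S'_{v'}$ such that, for every word $s$,

$$F(us)=\sum_{|u'|\le f_A}S_{u'}F(u's),\qquad F'(sv)=\sum_{|v'|\le b_B}F'(sv')S'_{v'} .$$

Using $F=F'$ on all shorter words,

$$
\begin{aligned}
F(uwv)&=\sum_{u'}S_{u'}F'(u'wv)=\sum_{u',v'}S_{u'}F(u'wv')S'_{v'}\\
&=\sum_{v'}F'(uwv')S'_{v'}=F'(uwv).
\end{aligned}
$$

This is a contradiction. □

### B.3 APPROXIMATE RELATIONS ARE CLOSE TO EXACT ONES

Fix a recurrent class $\Omega$ of the pair chain. Let $\mu$ be its stationary law and $(Z_t)$ the stationary chain. Norms are in $L^2(\mu)$. For $|\zeta|=1$, define

$$\mathcal E_\zeta(\varphi)=\mathbb E|\varphi(Z_1)-\zeta\varphi(Z_0)|^2,$$

$$\Psi_\zeta=\{\psi:\Omega\to\mathbb C:\ \psi(za)=\zeta\psi(z)\text{ for all }z\in\Omega\text{ and letters }a\}.$$

**Proposition B.2 (Poincaré inequality).** *If $\zeta$ is a root of unity of order $m\le N$, then every $\varphi:\Omega\to\mathbb C$ satisfies*

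$$\min_{\psi\in\Psi_\zeta}\|\varphi-\psi\|^2\le1728\,n^{17}\,T\,\mathcal E_\zeta(\varphi).\tag{5}$$

*Proof.* The projections of $\Omega$ are closed and strongly connected. Restrict both machines to these projections. Minimal words, rectangles and $\mathcal U$ now refer to the restricted machines.

Subtracting an element of $\Psi_\zeta$ does not change $\mathcal E_\zeta$. We may therefore assume $\varphi\perp\Psi_\zeta$ and $\|\varphi\|=1$. Extend $\varphi$ by zero outside $\Omega$, and set

$$\varepsilon=\mathcal E_\zeta(\varphi),\qquad\theta=\frac1{6N^2},\qquad\kappa=\frac1{12n^3}.$$

If (5) fails, then

$$2N^3T\varepsilon/\theta^2<\kappa/2.\tag{6}$$

We will construct an element of $\Psi_\zeta$ at distance less than one from $\varphi$.

**One trajectory.** The process $\xi_t=\zeta^{-t}\varphi(Z_t)$ takes at most $Nm\le N^2$ values. Erasing loops from its sequence of values expresses $\xi_s-\xi_0$ as a sum of fewer than $N^2$ increments taken at distinct times. Cauchy–Schwarz and stationarity give

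$$\mathbb E\max_{s\le t}|\xi_s-\xi_0|^2\le N^2t\varepsilon.\tag{7}$$

**One rectangle.** Draw $D_0$, independently of the input, from a stationary law of the finite chain $D\mapsto Da$ on rectangles. Letters act injectively on rectangles, so $z\mapsto\Pr[z\in D_0]$ is an invariant measure for the pair chain. It is supported on recurrent pairs and has mass at most $N$. Its restriction to $\Omega$ is thus at most $N\mu$.

Let $\mathcal G$ be the event that

$$|\zeta^{-s}\varphi(zW_s)-\varphi(z)|\le\theta\qquad\text{for all }z\in D_0\text{ and }s\le2T .$$

Pairs in other recurrent classes satisfy this automatically. A union bound, Markov's inequality, (7) and (6) give

$$\Pr[\mathcal G^c]<\kappa/2 .\tag{8}$$

**All short words at one rectangle.** For $|u|\le n$ and $|y|=T$, call $(D,u,y)$ *bad* if some $z\in D$ satisfies

$$|\zeta^{-|u|-T}\varphi(zuy)-\varphi(z)|>2\theta .$$

Suppose every rectangle $D$ had a word $u(D)$ for which a random $y$ is bad with probability at least $\kappa$. Start from $D_0$, and use Lemma A.1 to wait for the word prescribed by the current rectangle. With probability at least $\kappa/2$, this word ends by time $T$ and is followed by a bad $y$. In that case $\mathcal G$ fails, contradicting (8).

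Hence there is a rectangle $D_x$ such that, for every $|u|\le n$,

$$\Pr_y[(D_x,u,y)\text{ is bad}]<\kappa .$$

Put $\varphi_y(z)=\zeta^{-T}\varphi(zy)$. Each of the following conditions fails with probability at most $1/4$ over $y$:

- $y$ is minimal, by the choice of $T$;
- no $u\in\mathcal U$ makes $(D_x,u,y)$ bad, since $|\mathcal U|\kappa\le1/4$;
- $\|\varphi_y-\varphi\|\le\theta$, by (7) and (6).

Fix a word $y$ satisfying all three.

**Rounding.** For $u\in\mathcal U$, define a permutation $\sigma_u$ of $D_y$ by $\sigma_u(zy)=zuy$ for $z\in D_x$. The second condition, applied to $u$ and to the empty word, gives

$$|\varphi(\sigma_uz')-\zeta^{|u|}\varphi(z')|\le4\theta\qquad(z'\in D_y).$$

On $D_y\times\mathbb Z_m$, consider the permutations

$$(z',j)\mapsto(\sigma_uz',\,j+|u|),\qquad u\in\mathcal U .$$

Each changes the function $\Phi(z',j)=\zeta^{-j}\varphi(z')$ by at most $4\theta$. Every orbit of the group they generate has at most $N^2$ points. The orbit average $\bar\Phi$ therefore satisfies $|\bar\Phi-\Phi|\le4N^2\theta$.

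These permutations commute with $j\mapsto j+1$. It follows that $\bar\Phi(z',j)=\zeta^{-j}\chi(z')$ for a function $\chi$ on $D_y$ with

$$|\chi-\varphi|\le4N^2\theta,\qquad\chi(\sigma_uz')=\zeta^{|u|}\chi(z')\quad(u\in\mathcal U).$$

By Lemma B.1, $\psi(z)=\chi(zy)$ satisfies (3) for every word. The set $D_x\cap\Omega$ contains $\Omega x$ and is nonempty, so every point of $\Omega$ is reachable from it. Hence $\psi|_\Omega\in\Psi_\zeta$. But

$$\|\varphi-\zeta^{-T}\psi\|\le\theta+4N^2\theta\le5/6,$$

which contradicts $\varphi\perp\Psi_\zeta$ and $\|\varphi\|=1$. □

### B.4 PROOF OF THEOREM 3.2

Let $P$ be the pair kernel under the $\beta$-biased law. Its entries are within a factor $e^{\pm\beta}$ of the i.i.d. entries. In particular, its recurrent classes and the spaces $\Psi_\zeta$ are unchanged.

**Comparison with i.i.d. input.** We use the Markov chain tree and forest formulas (Freidlin & Wentzell, 2012, Chapter 6, Section 3) in the following form. On at most $N$ states, each stationary probability of an irreducible chain is a ratio of two polynomials in the off-diagonal transition probabilities. So is each expected hitting time of a set reachable from every state. These polynomials have degree less than $N$ and nonnegative coefficients that do not depend on the probabilities.

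Stationary probabilities and expected absorption times therefore change by a factor of at most $e^{2\beta(N-1)}$. Comparing both sides of (5) shows that it holds for $P$ with constant

$$\Gamma=1728\,n^{17}\,T\,e^{4\beta N}.$$

From now on, norms and energies refer to $P$.

**Transient eigenvalues.** A minimal word sends every pair to a recurrent pair. The expected absorption time is thus at most $2T$ for i.i.d. input, and at most $2Te^{2\beta N}$ for $P$. If the transient block $P_{\rm tr}$ has spectral radius $\rho$, then

$$(1-\rho)^{-1}\le\|(I-P_{\rm tr})^{-1}\|_\infty\le2Te^{2\beta N}\le\Gamma .$$

**Recurrent eigenvalues.** Suppose $P\varphi=\lambda\varphi$ on a recurrent class, with $\|\varphi\|=1$ and $0<|\lambda|<1$. Write $\lambda=(1-\eta)\omega$ with $|\omega|=1$. Expanding the square gives $\mathcal E_\omega(\varphi)=2\eta$.

The random variable

$$V=\sum_{t<N}|\varphi(Z_{t+1})-\omega\varphi(Z_t)|$$

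has $L^2$ norm at most $N\sqrt{2\eta}$. Moreover, $|\varphi(Z_i)-\omega^i\varphi(Z_0)|\le V$ for all $i\le N$. Two of $Z_0,\dots,Z_N$ coincide, so

$$|\varphi(Z_0)|\min_{1\le j\le N}|\omega^j-1|\le2V .$$

Taking $L^2$ norms gives a $j\le N$ with $|\omega^j-1|\le2N\sqrt{2\eta}$. The $j$-th root of unity $\zeta$ nearest to $\omega$ satisfies $|\omega-\zeta|\le|\omega^j-1|$. Consequently,

$$\mathcal E_\zeta(\varphi)\le(2N+1)^2\,2\eta\le18N^2\eta .$$

For $\psi\in\Psi_\zeta$, stationarity gives $\langle\varphi,\psi\rangle=\lambda\bar\zeta\langle\varphi,\psi\rangle$. Hence $\varphi\perp\Psi_\zeta$, and the Poincaré inequality yields $1\le18N^2\Gamma\eta$.

Thus every eigenvalue of $P$ inside the unit circle has modulus at most $1-\eta_0$, where

$$\eta_0=\frac1{18N^2\Gamma}.$$

**The period.** Fix a letter $a$, and let $g$ be the least common multiple of its cycle lengths in the two machines. The distinct lengths sum to at most $2n$, so there are at most $2\sqrt n$ of them. Hence $g\le n^{2\sqrt n}=O(2^n)$.

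Every recurrent class contains a pair fixed by $a^g$, so its period divides $g$. Therefore $P^{gj}$ converges, as $j\to\infty$, to a stochastic matrix $\Pi$. This is the spectral projection for the eigenvalues of modulus one.

**Convergence.** Put $L=\lceil\eta_0^{-1}\ln(8N)\rceil$ and $U=P^L(I-\Pi)$. Every power of $U$ has $\infty$-norm at most two, and every eigenvalue of $U$ has modulus at most $1/(8N)$. If $N'\le N$ is its dimension, Cayley–Hamilton gives

$$\|U^{N'}\|_\infty\le2\left[\left(1+\frac1{8N}\right)^{N'}-1\right]<\frac12 .$$

It follows that

$$\|P^\ell(I-\Pi)\|_\infty\le4\cdot2^{-\ell/(NL)} .$$

Let $\bar d_\ell$ be the mass that $P^\ell\Pi$ assigns to disagreeing pairs, starting from the initial pair. This sequence has period $g$. Both $g$ and $NL$ are at most $H$ when $C$ is large enough, which proves the first claim.

For $\ell\ge H\log(8/\gamma)$, we have $|d_\ell-\bar d_\ell|\le\gamma/2$. The interval from $H\log(8/\gamma)$ to $K$ has length at least $H$, so it contains every residue modulo $g$. Every later $d_\ell$ is therefore within $\gamma$ of a value attained in that interval. □

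## C CONSTRUCTIONS

### C.1 PROOF OF THEOREM 4.1

**Construction.** Let $m=\lfloor n/2\rfloor-1\ge3$. The state sets are $\mathbb Z_m\times\mathbb Z_2$ for $A$ and $\mathbb Z_{m+1}\times\mathbb Z_2$ for $B$. The coordinates are a counter and the output bit, both initially zero.

In each machine, letter $1$ increments the counter. Letter $0$ flips the bit unless the counter equals $m-1$, and then resets the counter. Both machines are strongly connected.

**Individual mixing.** From any state, the words $000$ and $010$ lead to the two different states with counter zero. All rows of the three-step kernel thus share a component of mass $1/4$. Coupling through this component proves the first claim.

**Early agreement.** On the zero that ends a run of exactly $j$ ones, $A$ omits its flip when $j\equiv m-1\pmod m$. Machine $B$ omits its flip when $j\equiv m-1\pmod{m+1}$. These conditions agree for $j\le2m-2$. Disagreement therefore requires $2m-1\ge n-4$ consecutive ones, and a union bound gives $d_\ell\le\ell\,2^{-(n-4)}$.

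**Late disagreement.** Letter $0$ sends every pair to one of the four pairs with both counters zero. These four communicate, since $0$ flips both bits and $1^{2m-1}0$ flips only the bit of $B$. The reachable chain is therefore irreducible. It is aperiodic because $00$ and $010$ both fix the initial pair.

Flipping the bit of $A$ is a symmetry of this chain and exchanges agreement with disagreement. The stationary disagreement probability is thus $1/2$. □

### C.2 PROOF OF THEOREM 4.2

Put

$$k=\lceil24/\epsilon\rceil,\qquad m=\lfloor n/(4k+8)\rfloor,\qquad L=km .$$

We take $n$ sufficiently large in terms of $\epsilon$.

**Target and input.** Machine $A$ has state $q\in\mathbb Z_{4L}$, initially zero. Letter $1$ increments $q$, and letter $0$ fixes it. The output is $\mathbf 1\{0\le q<2L\}$. The probability of letter $1$ is

$$s(q)=\begin{cases}1/(1+e^\beta),&q\bmod2L\in[0,L),\\ e^\beta/(1+e^\beta),&\text{otherwise.}\end{cases}$$

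This law is $\beta$-biased, and $1/4\le s(q)\le3/4$.

Divide the input into *ticks* $0^i1$. A tick is *short* if $i=0$ and *long* otherwise. Given the past, a tick that begins at target state $q$ is short with probability $s(q)$.

**Second machine.** Machine $B$ keeps a position $j\in\mathbb Z_{4L}$, initially zero, and advances it once per tick. It outputs $\mathbf 1\{0\le j<2L\}$.

At the start, and whenever its position returns to zero, $B$ enters a state $\star$ and tests the next $m$ ticks. At the end of the test it sets its position to

- $m-1$, if all $m$ ticks were short;
- $m+1$, if all $m$ ticks were long;
- $m$, otherwise.

During a test it stores three extra bits: whether all completed ticks were short, whether all were long, and whether the current tick contains a zero. It therefore has at most $4L+8m\le n$ states.

**The lag is trapped.** Lift the lag $q-j$ to an integer $\Delta$, initially zero. It changes only at the end of a test. A test begun at lag $\Delta$ raises or lowers the lag by one with respective probabilities

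$$\prod_{i=0}^{m-1}s(\Delta+i)\qquad\text{and}\qquad\prod_{i=0}^{m-1}\big(1-s(\Delta+i)\big).$$

For $0<\Delta<m$, a decrease is $e^{\beta m}$ times as likely as an increase. For $-2m<\Delta<-m$, an increase is $e^{\beta m}$ times as likely as a decrease.

By gambler's ruin, an excursion starting at $1$ reaches $m$ before $0$ with probability at most $e^{-\beta m(m-1)}$. The same bound holds for an excursion starting at $-m-1$ to reach $-2m$ before $-m$. At most $\ell$ such excursions start within $\ell$ letters. Hence

$$\Pr[|\Delta|\ge2m\text{ by time }\ell]\le\ell\,e^{-\beta m(m-1)}.\tag{9}$$

**A small lag is rarely visible.** If $|\Delta|<2m$, the outputs can differ only when $q$ lies in

$$E=[-2m,2m)\cup[2L-2m,\,2L+2m)\pmod{4L}.$$

The target is itself a Markov chain, with kernel $P_A$ and stationary law $\pi(q)\propto1/s(q)$. Thus $1/(12L)\le\pi(q)\le3/(4L)$, and

$$\pi(E)\le6m/L\le\epsilon/4 .$$

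For every real function $f$,

$$
\begin{aligned}
\operatorname{Var}_\pi f-\operatorname{Var}_\pi(P_Af)&=\sum_q\pi(q)s(q)(1-s(q))\big(f(q+1)-f(q)\big)^2\\
&\ge\frac{(\max f-\min f)^2}{256L^2}\ge\frac{\operatorname{Var}_\pi f}{256L^2}.
\end{aligned}
$$

Iterating from $f=\mathbf 1_E$ shows that, for $\ell\ge L^3$ and large $n$,

$$\Pr[q_\ell\in E]\le\epsilon/4+\sqrt{12L}\,e^{-L/512}\le\epsilon/2 .$$

Together with (9), this gives $d_\ell\le\epsilon$ whenever $L^3\le\ell\le(\epsilon/2)e^{\beta m(m-1)}$.

For $\ell<L^3$, the probability that the lag has ever changed is at most $2L^3(3/4)^m$. This is also at most $\epsilon$ for large $n$. Neither size requirement depends on $\beta$. Since $m=\Omega_\epsilon(n)$, the claimed interval of agreement follows.

**Late disagreement.** Both directions of slip always have positive probability. The pairs $(q,\star)$ therefore communicate, and every reachable pair leads to one of them. The reachable chain is irreducible. It is aperiodic because letter $0$ fixes the pair outside a test.

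Adding $2L$ to the target's state preserves this class and its kernel, while flipping the target's output. Hence $d_\ell\to1/2$. □

### C.3 PROOF OF COROLLARY 4.3

Theorem 3.2 with $p=1/2$ and $\gamma=1/4$ gives both upper bounds.

In Theorem 4.1, every $K\le2^{n-7}$ has $d_{\le K}\le1/8$, whereas $d_{\rm all}\ge1/2$. Uniform input is $\beta$-biased for every $\beta\ge0$, so $H^\star(n,\beta)\ge2^{n-7}$.

Theorem 4.2 with $\epsilon=1/8$ likewise gives $H^\star(n,\beta)\ge c\,e^{c\beta n^2}$ for $0<\beta\le1$. Taking the larger of the two lower bounds yields $\log H^\star(n,\beta)=\Omega(n+\beta n^2)$. □
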